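# Tracking Changing Probabilities without Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a predictor that reads a stream of discrete items and assigns probabilities to what may come next, while the true probabilities change from time to time. Three properties are desirable: the outputs sum to at most one, the estimate for an item depends only on that item's own occurrences (*no interference*), and changes are tracked at the best possible rate. We show that the three are incompatible, and we determine the cost of the first two.

Suppose the stream is piecewise iid and noise-free, positive probabilities are at least $1/k$, stable periods last at least $D$ steps, and at most $s$ items change at a time. Here $2\le s\le k$, and $k$ and $D/k$ exceed absolute constants. The optimal excess log-loss per step under the first two properties is then
$$\min\{\sqrt{k/D},\ (ks/D)^{2/3}\}$$
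up to a factor $O(\ln^3D)$. For $D\ge k^6$ it is $\Theta((k^2s^2\ln D/D^2)^{1/3})$. Sharing a single scale factor among the items brings the loss down to $O(k\ln^3D/D)$.

The lower bounds allow unlimited memory. The upper bounds come from a new finite-space predictor, tuned to the parameters of the stream class. Within the same logarithmic factor, we also find the optimal loss with noise mass up to $1/4$ and with small amounts of interference. Finally, on arbitrary streams over $k\ge3$ items, against comparators that are stable for $D\ge k$ steps, no predictor with the first two properties beats a smoothed exponential moving average by more than a logarithmic factor.

> *"When we try to pick out anything by itself, we find it hitched to everything else in the Universe."* John Muir

## 1 Introduction

Change in the world is often partial. A user drops one command and adopts another, or a new word enters a vocabulary, and most other frequencies stay as they were. A learner should respond quickly where the change took place and leave the rest of its knowledge alone. The most direct way to arrange this is to give each item its own small learner, which watches that item and nothing else.

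Madani [1] formulates this task for open-ended streams and finite-space predictors. Three goals guide the designs in that work:

- **(Goal 1: Semi-distributions)** The outputs sum to at most one, so that they can be used as probabilities.
- **(Goal 2: No interference)** Learning about one item does not disturb the estimate for another.
- **(Goal 3: Stability with plasticity)** Estimates are accurate during long stable periods, and recover quickly after a change.

The exponential moving average (EMA) meets the first two goals, but it must trade variance against delay. The Queues predictor of [1] keeps a separate history for each item and reacts quickly, but its outputs can sum to more than one. The hybrid DYAL caps each increase by the mass that the other items leave free. This restores the sum but couples the items. Could a better design meet all three goals?

We read Goal 2 structurally: the output for an item is a function of the times at which it occurred. If the outputs had to sum to *exactly* one, over three or more items, the classical argument for linear opinion pools [2, 3] would force each estimate to be an affine function of the observations. Semi-distributions escape that argument, because an item can give up mass before another item claims it. The question is how much this freedom is worth.

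We answer it for the piecewise-iid model of [1]. Fix the smallest relevant probability, suppose there is no noise, and let stable periods last at least $D$ steps. Up to logarithms, the excess loss per step behaves as follows:

- A linear filter, such as EMA or a sliding window, suffers at least order $D^{-1/2}$.
- The best predictor meeting Goals 1 and 2 suffers order $D^{-2/3}$.
- If the items share one scale factor, order $D^{-1}$ is attainable.

Unallocated mass therefore buys a polynomial improvement, and a polynomial gap remains. Our main theorem also gives the dependence on the number of salient items, the number that change, the noise, and the amount of interference tolerated.

Section 2 sets up the problem. Section 3 states the optimal rates and explains the obstruction. Section 4 presents the Cascade predictor, which attains them. Section 5 shows that on arbitrary streams the improvement over EMA disappears. Sections 6 and 7 cover related work and open directions. The appendices contain the remaining proofs.

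## 2 Preliminaries: Predictors, Streams, and Evaluation

| Symbol | Meaning |
|---|---|
| $o^{(t)}$, $P^{(t)}$, $W^{(t)}$ | observation, true semi-distribution, and prediction at time $t$ |
| $\mathrm u(W)$ | unallocated mass, $1-\sum_iW(i)$ |
| $1/k$ | lower bound on positive true probabilities |
| $D$, $L$ | minimum length of a stable period, and $L:=\ln D$ |
| $s$ | maximum number of items that change at once |
| $u$, $\gamma$, $\nu$ | noise mass, permitted interference, and floor of the loss |

*Table 1: Main notation. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.*

### 2.1 Semi-Distributions (SDs) and Interference

An SD is a nonnegative function on items whose values sum to at most one. A *predictor* maps every history $o^{(1)},\dots,o^{(t-1)}$ to an SD $W^{(t)}$. The *occurrence set* of item $i$ is $\{\tau<t:o^{(\tau)}=i\}$.

**Definition 1.** A predictor has *interference at most $\gamma$* if its outputs $W$ and $W'$ on two histories of equal length satisfy $W(i)\le(1+\gamma)W'(i)$ whenever $i$ has the same occurrence set in both. It is *non-interfering* if this holds with $\gamma=0$.

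The rule may depend on the clock and on the item's name, and it may use unlimited space and time. A randomized predictor is a distribution over such rules.

A *linear filter* outputs $W^{(t)}(i)=\sum_{\tau<t}c_{t,\tau}[o^{(\tau)}=i]$, where the weights are nonnegative, fixed in advance, and sum to at most one. Without pruning, static EMA, harmonic EMA and the Box predictor of [1] are linear filters.

### 2.2 Generating the Stream

Observations are drawn independently from SDs $P^{(1)},P^{(2)},\dots$ on the positive integers. With probability $\mathrm u(P^{(t)})$, the observation is a *noise item*, which has a fresh name and never recurs. The class $\mathcal S(k,s,D,u)$ consists of the sources with these properties:

1. Every positive probability is at least $1/k$, and $\mathrm u(P^{(t)})=u$ for all $t$.
2. $P^{(t)}$ is constant on stable periods, each of length at least $D$.
3. Consecutive periods differ in the probabilities of at most $s$ items.

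### 2.3 Evaluating the Predictions

We use bounded log-loss with a perfect noise marker, following [1]. The loss is $-\ln\max(W(o),\nu)$ on an ordinary item and $-\ln\mathrm u(W)$ on a noise item. In [1] the evaluator filters and rescales each prediction. Rescaling is a form of interference, so we count any such step as part of the predictor. The expected excess over the loss of $P$ itself is
$$K(P,W):=\sum_{i:P(i)>0}P(i)\ln\frac{P(i)}{\max(W(i),\nu)}+u\ln\frac{u}{\mathrm u(W)} .$$

The *risk* of a predictor is the supremum, over $\mathcal S(k,s,D,u)$, of
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,K(P^{(t)},W^{(t)}).$$
Let $R^*$ be the infimum of the risk over predictors with interference at most $\gamma$. The predictor may know the parameters of the class.

Except in Section 5 and Appendix D, we assume
$$k\ge48,\quad 2\le s\le k,\quad D\ge1000k,\quad 0\le u\le\tfrac14,\quad 0\le\gamma\le10^{-5},\quad D^{-2}\le\nu\le\tfrac1{8k}.\tag{1}$$
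These constants are not optimized.

**Lemma 1.** *Let $P$ be an SD of a source in the class, and let $M:=1-\sum_{i:P(i)>0}W(i)$. Then*
$$K(P,W)\ \ge\ \mathrm{Hel}(P,W):=\sum_{i:P(i)>0}\big(\sqrt{P(i)}-\sqrt{W(i)}\big)^2+\big(\sqrt u-\sqrt M\big)^2,$$
*and $\mathrm{Hel}$ is convex in $W$.*

The proof is in Appendix A. The lower bounds of Section 3 are proved for $\mathrm{Hel}$, so they do not rely on rare large values of the logarithm.

## 3 The Price of Non-Interference

Let $u_*:=\min(u,s/k)$, and read a fraction with zero denominator as $+\infty$. Define
$$\varphi:=\min\left\{\sqrt{\frac kD},\ \ \Big(\frac{ks}D\Big)^{2/3},\ \ \frac{ks^2}{u_*D},\ \ \frac k{\gamma^2D},\ \ \frac{ks}{\gamma D}\right\}.$$

**Theorem 1.** *Under (1),*
$$\varphi\ \lesssim\ R^*\ \lesssim\ \varphi\ln^3D .$$
*The upper bound is attained by a deterministic predictor that stores $O(k\ln D)$ item names and $O(k\ln^2D)$ counters.*

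For long stable periods we can identify the logarithm too.

**Theorem 2.** *Under (1), if $u=\gamma=0$ and $D\ge k^6$, then*
$$R^*\asymp\Big(\frac{k^2s^2\ln D}{D^2}\Big)^{1/3}.$$

**Proposition 1.** *Under (1), every linear filter has risk $\gtrsim\sqrt{k/D}$, even when $s=2$.*

### 3.1 Understanding the Rate

Take $\gamma=0$ first. If $D\le ks^4$, then $\varphi=\sqrt{k/D}$, so every non-interfering predictor obeys the same lower bound as a linear filter. When all the items can change together ($s=k$), this range extends to $D=k^5$. When only a few change, the exponent $2/3$ takes over much sooner.

Noise helps. A fixed positive noise mass restores the $1/D$ decay, but at a price: the third term is at least $ks$ times $k/D$.

Interference also helps, as the last two terms show. At $\gamma=10^{-5}$ we have $\varphi\asymp k/D$. When $u=0$ and $k$ is fixed, a risk of $D^{-1+o(1)}$ requires $\gamma\ge D^{-o(1)}$. The obstruction thus survives when independence is only approximate.

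### 3.2 Why a Rising Item Must Hold Back

This is an outline of the proof in Appendix C. Suppose the risk is $\varepsilon$ and $\gamma=0$.

To be accurate in stable periods, an item of probability about $1/k$ must nearly ignore a relative drop of order $\delta\asymp\sqrt\varepsilon$ for about $k/\delta^2$ steps. Now let some other item rise by $\delta$. It cannot see where its new mass came from. That mass might have come from all the small items, none of which has reacted. So the rising item cannot claim it.

It must behave the same way when the mass came from one large item. If the large item lowers its estimate promptly, mass goes unallocated, and log-loss charges for that at first order. If it does not, a doubling argument shows that even large rises are learned slowly.

The cost per step during the delay, and the cost per change, are respectively
$$G(\delta):=\min\Big\{1,\ s\delta,\ \frac{s^2\delta^2}{u_*}\Big\},\qquad F(\delta):=\min\Big\{\frac k{\delta^2},\ \frac{ks}\delta,\ \frac{ks^2}{u_*}\Big\}.$$
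For $\delta>0$ we have $F(\delta)=kG(\delta)/\delta^2$. The function $F$ is nonincreasing, $F(c\delta)\ge F(\delta)/c^2$ for $c\ge1$, and $F\ge k$ on $[0,1]$. We will also use
$$k/D\le\varphi\le1,\qquad F\big(\max(\sqrt\varphi,\gamma)\big)=D\varphi.\tag{2}$$
To see the identity, let $\varphi_0$ be the minimum of the first three terms of $\varphi$. Substitution gives $F(\sqrt{\varphi_0})=D\varphi_0$. Since $\varphi=\min(\varphi_0,F(\gamma)/D)$, the identity follows by monotonicity.

## 4 The Cascade Predictor

The predictor starts from a long-window estimate and corrects it using successively shorter windows. Level $j$ has a window and a tolerance,
$$w_j:=2^j,\qquad\delta_j:=\sqrt{108\,kL/w_j}.$$
It uses the levels $j_0\le j\le J$, where $j_0$ is the first level with $\delta_j\le1/10$ and $J$ is a parameter. A level is *slow* if $\delta_j\le\gamma/10$, and *fast* otherwise.

Level $j$ cuts time into consecutive blocks of length $w_j$. For each item it counts the occurrences in the current block and in the last completed block. Let $x_j(i)$ be the latter count divided by $w_j$, initially zero. An item that has not occurred for $w_{j_0}$ steps has all its counters deleted, that is, reset to zero.

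```
CascadePR(i)   // Uses only the counters of item i.
    y ← x_J(i)
    For j = J−1 down to j0:
        low ← x_j(i) − δ_j            // Absolute slack before rising.
        If level j is slow:           // Never happens when γ = 0.
            low ← (1 − δ_j) x_j(i)
        high ← (1 + δ_j) x_j(i)       // Relative slack before falling.
        y ← min(max(y, low), high)
    Return y if y ≥ 1/(2k), else 0    // Filter.

Predict()
    y_i ← CascadePR(i) for every stored item i
    κ ← the point of [1/(1+γ/3), 1+γ/3] nearest to (1−u) / Σ y_i
    Return W, where W(i) = (1 − 1/D²) κ y_i     // κ = 1 when γ = 0.
```
*Figure 1: The Cascade predictor. When $\gamma>0$, the only quantity that couples the items is $\kappa$.*

### 4.1 SD Maintenance

The two slacks are unequal by design. The absolute slack of one rising item covers the relative slacks of all the items together.

**Lemma 2.** *On every stream, Cascade has interference at most $\gamma$, and it outputs an SD with $\mathrm u(W)\ge D^{-2}$.*

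*Proof.* The value $y_i$ depends only on the clock and the occurrence set of $i$. The factor $\kappa$ varies by a ratio of at most $(1+\gamma/3)^2\le1+\gamma$. This proves the first claim.

We always have $\sum_ix_j(i)\le1$. So the sum of the values $y$ starts at no more than one, and after a slow level it is at most $1+\gamma/10$.

Consider a fast level. If no item is raised, the sum does not grow. If item $i$ is raised, its new value is $x_j(i)-\delta_j$, and every other item $i'$ has value at most $(1+\delta_j)x_j(i')$. The sum is then at most $(1+\delta_j)-\delta_j=1$.

Hence $\sum_iy_i\le1+\gamma/10$ at the end. Since $\kappa\le\max\{1/(1+\gamma/3),\,(1-u)/\sum_iy_i\}$, we get $\kappa\sum_iy_i\le1$. ∎

### 4.2 Tracking and Space Consumption

**Lemma 3.** *If $j_0\le J$ and $w_J\le D/2$, the risk of Cascade is*
$$\lesssim\ \delta_J^2+L^3F(\max(\delta_J,\gamma))/D.$$
*If also $u=\gamma=0$, the risk is*
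$$\lesssim\ k/w_J+\big(s\sqrt{kLw_J}+sk^2L^2\big)/D.$$

Appendix B proves this and chooses $J$. At most $w_{j_0}=O(kL)$ items are stored at any time, each with $O(L)$ counters bounded by $D$. The clock is needed only modulo $w_J$. The number and size of the counters therefore do not grow with the stream.

## 5 Arbitrary Streams: EMA Is Nearly Optimal

Cascade leaves mass unallocated when its windows disagree. In a piecewise-iid stream this is rare except just after a change. An arbitrary stream can provoke it constantly, and no other design avoids the difficulty.

Let the items be $1,\dots,k$. The *regret rate* of a predictor is the supremum of
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\ln\frac{P^{(t)}(o^{(t)})}{W^{(t)}(o^{(t)})}$$
over all streams and all comparator sequences of distributions $P^{(t)}$ whose stable periods last at least $D$ steps. The expectation is over the predictor's own randomness.

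**Theorem 3.** *Let $D\ge k\ge3$. Every non-interfering predictor has regret rate $\gtrsim\sqrt{k/D}$. The smoothed static EMA*
$$W(i)\leftarrow\frac{W(i)+\beta[o=i]+\beta^2}{1+\beta+k\beta^2},\qquad\beta=(kD)^{-1/2},$$
*started from the uniform distribution, is non-interfering and has regret rate $\lesssim\sqrt{k/D}\,\ln D$.*

The proof is in Appendix D. It uses streams whose probabilities fluctuate by a relative amount $\rho$. Following the fluctuations gains order $\rho^2$ per step, while a nonlinear response to them wastes mass of order $\rho$. So the response must be nearly linear at every amplitude.

## 6 Related Work

The task, the stream model, the loss and the three goals come from Madani [1]. The two tests in Cascade resemble DYAL's tests for a significantly high or low queue estimate. Definition 1 is our formalization of the concern about interference raised there.

Without Goal 2, prediction of piecewise-stationary sources on a known alphabet is well understood [4, 5, 6], and mixtures over change points have regret rate $O(k\ln D/D)$. More recent work treats drifting distributions on unbounded alphabets in total variation, using one window for all items [7], and means with multiple change points [8]. Exponential smoothing was analyzed under log-loss by Orseau, Lattimore and Legg [9] and by Mattern [10]. The upper bound in Theorem 3 is a specialization of the argument in [9], included for completeness. The lower bound is the new part.

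McConway [2] and Aczél and Wagner [3] characterize linear pools by coordinatewise dependence and exact normalization. Our lower bounds are statistical counterparts in which normalization is only an inequality. Linear estimators are known to be suboptimal for signals with jumps [11]. Here that limitation extends, sometimes with a different exponent, to a large nonlinear class. Andreas et al. [12] study the cost of removing the normalizer from log-linear models. We know of no earlier minimax rates for tracking under Goals 1 and 2.

Several of our tools are classical. Comparing estimates across dyadic windows follows Lepski [13] and Goldenshluger and Nemirovski [14]. What we add is the asymmetry that yields Lemma 2. The change-of-measure steps are in the style of the constrained risk inequality [15] and of bias–variance lower bounds [16]. The doubling steps adapt Hyers' proof of the stability of additive functions [17].

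## 7 Summary and Future Directions

Items that learn separately, and that must never jointly claim more than the available mass, cannot track changes at the unconstrained rate. Under (1), we determined the rate they can reach, up to logarithms, along with the effects of noise and limited interference.

The results are theoretical, and their constants are large. We have not tested Cascade on real streams. Three questions remain open: what the exact logarithms are outside the range of Theorem 2, whether a non-interfering predictor can adapt to an unknown $D$, and what happens for large $\gamma$.

## Appendix A: Properties of the Loss

Define
$$d_0(p,w):=p\ln\frac pw-p+w,\qquad d(p,w):=p\ln\frac p{\max(w,\nu)}-p+w,$$
both equal to $w$ when $p=0$. The linear terms cancel in the total, so
$$K(P,W)=\sum_id(P(i),W(i))+d_0(u,\mathrm u(W)).$$
From $2(1-x^{-1/2})\le\ln x\le x-1$ and $\nu\ge D^{-2}$,
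$$(\sqrt p-\sqrt w)^2\le d_0(p,w)\le\frac{(p-w)^2}w,\qquad d(p,w)\le\min\{d_0(p,w),\ 2Lp+w\}.\tag{3}$$

*Proof of Lemma 1.* Let $p\ge1/k\ge8\nu$. If $w\ge\nu$, then $d=d_0$. If $w<\nu$, then $d\ge p(\ln8-1)+w\ge p+w$. In both cases $d\ge(\sqrt p-\sqrt w)^2$.

The items outside the support, together with the noise term, contribute at least
$$M-\mathrm u(W)+\big(\sqrt u-\sqrt{\mathrm u(W)}\big)^2\ge\big(\sqrt u-\sqrt M\big)^2,$$
because $\mathrm u(W)\le M$. Convexity follows from the concavity of the square root. ∎

For the upper bounds, let $\psi(e):=\min(e,e^2/u)$, with $\psi(e)=e$ if $u=0$. Then
$$d_0(u,w)\lesssim L\,\psi(|w-u|)\quad\text{for }w\ge D^{-2}.\tag{4}$$
For $w\ge u/2$ this follows from (3). For $w<u/2$ we have $d_0\le2Lu$ and $\psi(|w-u|)\ge u/4$. The factor $L$ is not needed when $u=0$.

## Appendix B: Analysis of the Cascade Predictor

### B.1 Proof of Lemma 3

By Lemma 2, $K\le2L$ at every step, so we may ignore the first $D$ steps. Fix a later time. Let $P$ be the current SD, and let $n$ be the number of observations already drawn in the current period.

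Call level $j$ *valid* for an item if the item's probability has been constant since the start of that level's last completed block. If a level is valid, so are the levels below it. Every level with $2w_j\le n$ is valid for all items. Since $2w_J\le D$, all levels are valid for an item that did not change at the last change time.

**The good event.** This is the event that, for every item with $p=P(i)>0$ and every level valid for it, no count of the block has been deleted and
$$|x_j(i)-p|\le\delta_jp/3.$$
By the Chernoff bound, each true block frequency violates the inequality with probability at most $2\exp(-\delta_j^2pw_j/27)\le2D^{-4}$. A deletion requires $w_{j_0}$ consecutive misses, which has probability at most $D(1-1/k)^{w_{j_0}}\le D^{-4}$. There are at most $D^2$ pairs of an item and a level. So failure of the good event adds $O(L/D^2)$ to the risk. Assume from now on that it holds.

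At a valid level, the interval $[\mathrm{low},\mathrm{high}]$ contains $[(1-\delta_j/3)p,\,(1+\delta_j/3)p]$ and lies inside $[p-2\delta_j,\,(1+2\delta_j)p]$. Clipping to an interval that contains $p$ moves $y$ toward $p$ without passing it. Hence, before the filter:

- If all levels are valid, then $y=x_J(i)$.
- If level $j$ is valid, then $p-2\delta_j\le y\le(1+2\delta_j)p$.
- If level $j$ is valid and slow, then $|y-p|\le2\delta_jp$.

The steps with $n<2w_{j_0}$ cost $O(kL^2)$ per period. At every other step, a noise item or an item with $P(i)=0$ has $x_{j_0}(i)\le1/w_{j_0}$, so the filter removes it. For these steps, let $j\le J$ be the largest level with $2w_j\le n$.

**Case 1: $j=J$.** Let $\hat u$ be the fraction of noise in the top block. Then $\sum_iy_i=1-\hat u$, and $\kappa$ lies between $1$ and $(1-u)/(1-\hat u)$. It follows that $W(i)=(1\pm O(\delta_J))P(i)$, that $W(i)\ge P(i)/3$, and that $|\mathrm u(W)-u|\le|\hat u-u|+D^{-2}$. Since $\operatorname{Var}\hat u\le u/w_J$, (3) and (4) bound the expected cost by $O(\delta_J^2+L/w_J)=O(\delta_J^2)$.

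If $u=\gamma=0$, the cost is $\lesssim\sum_i(x_J(i)-P(i))^2/P(i)+D^{-2}$, which contributes $O(k/w_J)$ in expectation.

**Case 2: $j<J$ is slow.** Now $\sum_iy_i=(1\pm2\delta_j)(1-u)$ with $2\delta_j\le\gamma/5$, so $\kappa=(1-u)/\sum_iy_i$. Every relative error is $O(\delta_j)$, and $|\mathrm u(W)-u|\le D^{-2}$. The cost is $O(\delta_j^2)$.

**Case 3: $j<J$ is fast.** Now $|\kappa-1|\le\gamma/3\lesssim\delta_j$. The unchanged items contribute $O(\delta_j^2)$ to the sum of the terms $d$, and $O(\delta_j)$ to the error in total mass. Consider one of the at most $s$ changed items, with $p>0$.

- If $p\ge4\delta_j$, it passes the filter, $W(i)\ge p/3$, and $d\lesssim\delta_j^2/p\lesssim\min(\delta_j,k\delta_j^2)$.
- If $p<4\delta_j$, then $\delta_j>1/(4k)$ and $W(i)\le2p$, so $d\lesssim L\delta_j\lesssim L\min(\delta_j,k\delta_j^2)$.

In both cases $|W(i)-p|\lesssim\delta_j$. Thus $|\mathrm u(W)-u|\lesssim s\delta_j$. By (4) and $K\le2L$, the cost is $O(L\,G(\delta_j))$. If $u=0$ and $\delta_j\le1/(4k)$, it is $O(s\delta_j)$.

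**Summing.** Each $j<J$ accounts for at most $2w_j$ steps per period, and there are $O(L)$ levels. The slow levels cost $O(kL^2)$ per period in total. A fast level costs
$$O(w_jL\,G(\delta_j))=O(L^2F(\delta_j))=O\big(L^2F(\max(\delta_J,\gamma))\big).$$
At most $1+T/D$ periods begin by time $T$. This proves the first bound.

If $u=\gamma=0$, we use that $w_j\delta_j=108kL/\delta_j$ grows geometrically in $j$. The levels with $\delta_j>1/(4k)$ cost $O(sk^2L^2)$ per period, and the others cost $O(s\sqrt{kLw_J})$. This proves the second bound. ∎

### B.2 The Upper Bounds in Theorems 1 and 2

For Theorem 1, take the largest $J$ with $w_J\le D/2$ and $\delta_J^2\ge\varphi$. Then $\delta_J^2\lesssim\max(\varphi,kL/D)\le L\varphi$. If $J\ge j_0$, Lemma 3 and (2) give risk $O(L^3\varphi)$. If $J<j_0$, then $L\varphi\gtrsim1$, and always predicting the empty SD has risk at most $2L\lesssim L^2\varphi$.

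For Theorem 2, take $w_J\asymp(kD^2/(s^2L))^{1/3}$. As $k\le D^{1/6}$, this lies between $w_{j_0}$ and $D/2$ once $D$ exceeds an absolute constant. The terms $k/w_J$ and $s\sqrt{kLw_J}/D$ have the claimed order. The term $sk^2L^2/D$ is no larger, because $sk^4L^5\lesssim D$. For bounded $D$, the empty SD suffices. ∎

## Appendix C: Lower Bounds for Piecewise-iid Streams

Fix a predictor with interference at most $\gamma$, and any $\varepsilon$ greater than three times its risk. In this appendix, "loss" means $\mathrm{Hel}$.

### C.1 Setup

Call a number *admissible* if it has the form $24\cdot2^j$ with $j\ge0$. Let $m$ be the admissible number in $(k/4,k/2]$. Put
$$a:=1/m,\qquad\eta:=\sqrt{4\varepsilon+\gamma^2},\qquad\delta_*:=\max\big(400\eta,\sqrt{m/D}\big),\qquad n:=\lfloor m/\delta_*^2\rfloor.$$
If $\delta_*>1/36$, then (1) forces $\varepsilon\gtrsim1$, and there is nothing to prove. So assume $\delta_*\le1/36$. Then $n\le D$ and $n\asymp k/\delta_*^2$.

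Let $q_0$ be the least admissible number that is at least $\min(s,m)$, so that $s/4\le q_0\le12s$. For an admissible $q\in[q_0,m]$, chosen in Lemma 6, put
$$b:=1/q,\qquad v:=\min(\lfloor s/2\rfloor,\ q/8).$$
Then $v\ge s/32$. If $q=q_0$, then also $vb\ge1/36$.

**Symmetry.** Average the predictor over its randomness and over all renamings of the items $1,\dots,m$. This preserves the SD property and the interference bound. By Lemma 1, the averaged predictor has long-run loss below $\varepsilon/3$ on every source in the class.

Let $f_t(A)$ be the infimum of $W^{(t)}(i)$ over histories in which $i$ has occurrence set $A$. It is the same function for all $i\le m$. Write $f_i$ for its value at the occurrence set of $i$. On every history,
$$f_i\le W(i)\le(1+\gamma)f_i,\qquad\sum_{i\le m}f_i\le1.\tag{5}$$
Consequently, for any $p\ge0$,
$$\big(\sqrt p-\sqrt{f_i}\big)^2\le2\big(\sqrt p-\sqrt{W(i)}\big)^2+\gamma^2f_i/2.\tag{6}$$
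The law of $f_i$ depends only on the sequence of probabilities of item $i$. This lets us carry information from one source to another.

**Episodes.** For $|z|\le b/2$, let $P_z$ consist of:

- $m/4$ *small items*, of probability $a$ each;
- $v$ *test items* of probability $b+z$, and $v$ more of probability $b-z$;
- one item of probability $3/4-u-2vb\ge1/4$.

An *episode* has $3D$ steps. It draws from $P_0$ for between $D$ and $2D$ steps, and then from some $P_z$. Any infinite concatenation of episodes lies in $\mathcal S(k,s,D,u)$.

There is a finite concatenation after which *every* next episode has total expected loss at most $\varepsilon D$. Otherwise we could keep appending episodes of larger loss, and the long-run loss would be at least $\varepsilon/3$. Fix such a past.

The middle third of the next episode contains at least $D/(2n)$ disjoint blocks of length $n$. When that episode has $z=0$, some block $B$ has expected loss at most $2\varepsilon$ per step. Call this source the *base source*. If the episode instead switches to any $P_z$ at the start of $B$, the expected loss per step on $B$ is at most
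$$\Lambda:=\varepsilon D/n.$$
From now on, $\mathbb E$ also averages over a uniformly random time in $B$. By (5) and (6), under the base source,
$$\sum_{i:P_0(i)>0}\mathbb E\big(\sqrt{P_0(i)}-\sqrt{f_i}\big)^2\le\eta^2,\qquad\sum_{i:P_0(i)>0}\big|P_0(i)-\mathbb Ef_i\big|\le2\eta.\tag{7}$$
The second bound follows from the first by Cauchy–Schwarz.

**Responses.** Let $g(y)$ be $\mathbb Ef-a$ for an item with probability $a$ before $B$ and $a+y$ during $B$. Applying (5) to $m$ items of constant probability $a$ gives $g(0)\le0$.

Before $B$, the two groups of test items have probabilities $b+\pi(t)$ and $b-\pi(t)$, for a fixed sequence $\pi$. Let $h(z)$ be $\mathbb Ef-b$ for an item with probability $b+z$ during $B$, averaged over these two pasts.

Below we apply (5) to auxiliary noise-free sources. These need not lie in the class, since (5) holds on every history. Their test items come in pairs with opposite pasts, so the probabilities sum to one at all times.

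### C.2 Stable Items React Slowly

**Lemma 4.** *For $|y|\le a\delta_*$, we have $g(y)\ge-8a\eta\ge-a\delta_*/50$.*

*Proof.* By (7), each small item has $\mathbb E(\sqrt a-\sqrt f)^2\le4a\eta^2$ under the base source. Since $(a-f)_+\le2\sqrt a\,|\sqrt a-\sqrt f|$, it follows that $\mathbb E(a-f)_+^2\le16a^2\eta^2$.

Now change the item's probability to $a+y$ on $B$. The likelihood ratio of its occurrence set has second moment at most
$$\Big(1+\frac{y^2}{a(1-a)}\Big)^n\le e^{1/(1-a)}\le4.$$
Cauchy–Schwarz gives $-g(y)\le8a\eta$. ∎

### C.3 From Slow Reaction to Loss

Call $\delta\in[\delta_*,1/36]$ *inert* if $g(-y)\ge-a\delta/16$ for all $y\in[0,a\delta]$. By Lemma 4, $\delta_*$ is inert.

**Lemma 5.** *Let $\delta$ be inert. There is a $z_0$ with $\min(\delta,b)/8\le z_0\le b/2$ and $h(z_0)\le z_0/4$. Moreover, either $h(b/2)\le b/4$, or some $z\in[z_0,b/4]$ satisfies $h(z)+h(-z)<-z_0/8$.*

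*Proof.* If $\delta\le2b$, let $r=2$, and let $z_0$ be the number of the form $2^{-j}b$ in $(\delta/8,\delta/4]$. Otherwise, let $r=2\lfloor\delta/(2b)\rfloor$ and $z_0=b/2$. In both cases $r$ is even, $rb\le1/2$, and $\delta/4\le rz_0\le\delta/2$.

Take $r$ test items and $N=m(1-rb)$ small items. Here $N$ is an integer, at least $m/2$. During $B$, raise each test item by $z_0$, and lower each small item by $y=rz_0/N\le a\delta$. By (5), $rh(z_0)+Ng(-y)\le0$. Hence
$$h(z_0)\le\delta/(16r)\le z_0/4.$$

Next take $q$ test items and $z\le b/4$. Raise a third of them by $2z$, and lower the rest by $z$. By (5),
$$h(2z)+2h(-z)\le0.$$
If the second alternative fails, this yields
$$h(2z)+z_0/4\le2\big(h(z)+z_0/4\big)\quad\text{for }z\in[z_0,b/4].$$
We start from $h(z_0)+z_0/4\le z_0/2$ and double until we reach $b/2$. This gives $h(b/2)\le b/4$. ∎

**Lemma 6.** *If $u\le s/k$, take $q=q_0$. Then $\Lambda\gtrsim G(\delta)$ for every inert $\delta$. If $u>s/k$, take the $q$ for which $b$ is closest in ratio to $\delta_*$. Then $\Lambda\gtrsim G(\delta_*)$.*

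*Proof.* Let $\delta$ be inert, with $z_0$ as in Lemma 5. We first claim that, for any $q$,
$$z\in[z_0,b/2]\ \text{ and }\ h(z)\le z/2\quad\Longrightarrow\quad\Lambda\gtrsim vz^2/b.\tag{8}$$
Under one of $P_z$ and $P_{-z}$, the $v$ rising items have $\mathbb Ef\le b+z/2$. By Jensen's inequality and (6),
$$\frac{vz^2}{24b}\le v\Big(\sqrt{b+z}-\sqrt{b+z/2}\Big)^2\le2\Lambda+\gamma^2vb.$$
Also $z/b\ge\delta/8\ge50\gamma$. This proves (8).

*The case $u>s/k$.* Apply (8) at $z_0$, with $\delta=\delta_*$. It gives $\Lambda\gtrsim s\min(\delta_*,b)^2/b$. This has order $1$ if $\delta_*\ge1/q_0$, order $sk\delta_*^2$ if $\delta_*\le1/m$, and order $s\delta_*$ in between. Since $u_*=s/k$, each of these is at least $G(\delta_*)$.

*The case $u\le s/k$.* If $h(b/2)\le b/4$, then (8) gives $\Lambda\gtrsim vb\gtrsim1$.

Otherwise, take $z$ from Lemma 5. Under one of $P_z$ and $P_{-z}$, the values $\mathbb Ef_i$ of the test items sum to less than $2vb-vz_0/8$. Each other item of the support has the same law as in the base source, so (7) applies to those items. With (5), the mass $M$ of Lemma 1 satisfies
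$$\mathbb EM\ge u+vz_0/8-2\eta-\gamma.$$
Now $vz_0/8\ge\min(v\delta,1/36)/64\ge\delta/64\ge6\eta$, and $\gamma\le\eta$. So $\mathbb EM\ge u+\Delta$, where $\Delta:=vz_0/16\gtrsim\min(1,s\delta)$. By Jensen's inequality,
$$\Lambda\ge\big(\sqrt{u+\Delta}-\sqrt u\big)^2\ge\frac{\Delta^2}{4(u+\Delta)}\gtrsim G(\delta).\qquad∎$$

*Proof of the lower bound in Theorem 1.* We may assume $\varepsilon<\varphi$. Then $\delta_*\lesssim\max(\sqrt\varphi,\gamma)$. Lemma 6 and (2) give
$$\varepsilon D\gtrsim nG(\delta_*)\asymp F(\delta_*)\gtrsim D\varphi.\qquad∎$$

*Proof of Proposition 1.* Take $\gamma=0$ and $q=q_0$. For a linear filter, $g(y)=a(c-1)+\alpha y$ and $h(z)=b(c-1)+\alpha z$, where $c\le1$ is the average total weight and $\alpha$ is the average weight on $B$.

Inertness of $\delta_*$, applied at $y=a\delta_*$, gives $\alpha\le1/16$. Hence $h(b/2)\le b/4$, and (8) gives $\Lambda\gtrsim1$. Thus $\varepsilon D\gtrsim n\gtrsim k/\max(\varepsilon,k/D)$, which implies $\varepsilon\gtrsim\sqrt{k/D}$. ∎

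### C.4 The Logarithm in Theorem 2

Let $u=\gamma=0$ and $D\ge k^6$. By Theorem 1, $\varepsilon\gtrsim(ks/D)^{2/3}\ge k/D$, so $\delta_*\asymp\sqrt\varepsilon$. That bound also settles the case of bounded $D$. We may therefore assume that $D$ is large and that $\varepsilon\le(k^2s^2L/D^2)^{1/3}$. Then
$$k\sqrt\varepsilon\le L^{1/6}D^{-1/18}.\tag{9}$$
We show that $\lambda\delta_*$ is inert for a power of two $\lambda\asymp\sqrt L$. By (9), $s\lambda\delta_*\le1/36$ for large $D$.

Under the base source, $\mathbb EM\le2\varepsilon$. Let $Q$ be a source that perturbs some of its small items during $B$, by amounts $y_i$ summing to zero. Write $\bar g:=g-g(0)$. Since $\gamma=0$,
$$\mathbb E_QM=\mathbb EM-\sum_i\bar g(y_i).\tag{10}$$

First consider a perturbation $(y,-y)$ with $y\le\lambda a\delta_*$. The 100th moment of its one-step likelihood ratio is
$$1+a\big[(1+y/a)^{100}+(1-y/a)^{100}-2\big]\le1+Cy^2/a,$$
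for an absolute constant $C$. Over $B$, the moment is at most $e^{C\lambda^2}$. Let $\lambda$ be the largest power of two with $C\lambda^2\le L$. Since $0\le M\le1$, Hölder's inequality gives
$$\mathbb E_QM\le\omega:=(2\varepsilon)^{0.99}D^{0.01}.$$
Put $\theta:=2\varepsilon+\omega$. Since $\varepsilon\gtrsim1/D$, we have $\theta/(a\delta_*)\lesssim k\sqrt\varepsilon\,D^{0.02}$. By (9), $\theta\le a\delta_*/50$ for large $D$.

Now let $0\le2y\le\lambda a\delta_*$. Apply (10) to $(2y,-y,-y)$, using $M\ge0$, and to $(2y,-2y)$, using the bound $\omega$. This gives
$$\bar g(2y)+2\bar g(-y)\le2\varepsilon,\qquad-\bar g(2y)-\bar g(-2y)\le\omega.$$
Adding these, $\bar g(-2y)-\theta\ge2(\bar g(-y)-\theta)$.

For $0\le y\le a\delta_*$, Lemma 4 and $g(0)\le0$ give $\bar g(-y)\ge-a\delta_*/50$. Iterating, and then adding $g(0)\ge-a\delta_*/50$, we obtain
$$g(-\lambda y)\ge-\tfrac3{50}\lambda a\delta_*\ge-\tfrac1{16}a\lambda\delta_*.$$
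So $\lambda\delta_*$ is inert. Lemma 6 gives
$$\varepsilon D\gtrsim ns\lambda\delta_*\asymp ks\sqrt{L/\varepsilon},$$
and hence $\varepsilon\gtrsim(k^2s^2L/D^2)^{1/3}$. ∎

## Appendix D: Proof of Theorem 3

### D.1 The Upper Bound

Within a stable period with comparator $P$, let $\Psi(W):=\sum_i(P(i)/\beta+1)\ln W(i)$. At one step, put $c=P(o)/\beta$, $x=\beta/W(o)$ and $\ell=\ln(1+x)$. Since $x\le(1+x)\ell$,
$$\ln\frac{P(o)}{W(o)}=\ln(cx)\le\ln(c\ell)+\ell\le(c+1)\ell-1.$$
The update changes $\Psi$ by at least $(c+1)\ell-(1+k\beta)^2$. As $k\beta\le1$, the regret of the step is at most the change in $\Psi$ plus $3k\beta$.

All estimates lie in $[\beta^2/3,1]$, so $\Psi$ grows by at most $(2/\beta)\ln(3/\beta^2)$ over a period. The regret rate is therefore at most $\sqrt{k/D}\,(3+2\ln(3kD))$. ∎

### D.2 The Lower Bound

Let $\varepsilon>0$ exceed three times the regret rate. We may assume that $\varepsilon$ is below a small absolute constant.

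**Reduction.** By convexity, we can average out the predictor's randomness. As in C.1, there is then a finite stream after which every continuation of length $3D$ has regret at most $\varepsilon D$, against every comparator whose stable periods within the continuation last at least $D$ steps. Fix that stream.

Let $m=3\lfloor k/3\rfloor$ and $a=1/m$, and use only the items $1,\dots,m$ in the continuation. Average over renamings of these items. This gives a single rule $f_t(A)$, with $\sum_if_i\le1$ on every history and the same regret bound. Split the items into three equal groups.

Choose a power of one half, $\rho_0$, with $100\varepsilon\le\rho_0^2<400\varepsilon$. Put
$$n:=\min\big(D,\ \lfloor m/(1200\rho_0^2)\rfloor\big)\asymp\min(D,\ k/\varepsilon).$$
Since $\varepsilon$ is small, $\rho_0\le1/8$ and $n\ge1$. Place $\lfloor D/n\rfloor$ disjoint blocks of length $n$ in the middle third of the continuation. Give each block an independent uniform sign $\xi$. The symbol $\mathbb E$ now also averages over a uniformly random time in these blocks.

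For $\rho\le1/2$, a *$\rho$-item* has probability $a(1+\rho\xi)$ on each block and $a$ elsewhere. Let $\mathbb E^\pm$ condition on the sign of the current block. For a $\rho$-item define
$$\mu_\rho^\pm:=\mathbb E^\pm f/a-1,\qquad\chi:=\sqrt{f/a}-1,\qquad V_\rho:=\mathbb E^+\chi^2+\mathbb E^-\chi^2.$$
Let $\mu_0$ be $\mathbb Ef/a-1$ for an item of constant probability $a$.

Give the three groups the amplitudes $(0,0,0)$, then $(\rho,-\rho,0)$, and then, for $\rho\le1/4$, $(2\rho,-\rho,-\rho)$. The SD property and the symmetry of the signs give, in turn,
$$\mu_0\le0,\qquad Z_\rho:=-(\mu_\rho^++\mu_\rho^-+\mu_0)\ge0,\qquad\mu_{2\rho}^+\le-2\mu_\rho^-.\tag{11}$$

**The regret constraint.** Draw the stream with amplitudes $(\rho,-\rho,0)$, and compare with the uniform distribution on the $m$ items. Outside the blocks, the expected regret of each step is nonnegative. So on the blocks it averages at most $2\varepsilon$. Using $\ln(a/f)\ge1-f/a+\chi^2$, we get
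$$-(1+\rho)\mu_\rho^+-(1-\rho)\mu_\rho^--\mu_0+V_\rho/2\le6\varepsilon.\tag{12}$$
Define the slope $S(\rho):=\max(0,-\mu_\rho^-/\rho)$.

**The slope is small at $\rho_0$.** In this step $\rho=\rho_0$, and we drop the subscript $\rho$. Put $\Gamma=\mu^+-\mu^-$ and $\sigma^2=na\rho^2\le1/1200$. Inequality (12) reads
$$Z+V/2\le6\varepsilon+\rho\Gamma.$$

Given the time and the other signs, the two conditional laws $Q^\pm$ of the item's history differ in at most $n$ independent coordinates. As $a\le1/3$, each coordinate has squared Hellinger distance at most $3a\rho^2$. By subadditivity, $\sum(\sqrt{Q^+}-\sqrt{Q^-})^2\le3\sigma^2$. Cauchy–Schwarz then gives $\mathbb E^+\chi-\mathbb E^-\chi\le\sigma\sqrt{6V}$.

Since $f/a-1=2\chi+\chi^2$ and $\rho\le1/8$,
$$\Gamma\le5\sigma\sqrt V+V\le\frac V{4\rho}+50\sigma^2\rho.$$
Substituting, $Z+V/4\le6\varepsilon+50\sigma^2\rho^2$. Therefore
$$-2\mu^-\le\Gamma+Z\le\frac{Z+V/4}\rho+50\sigma^2\rho\le\frac{6\varepsilon}\rho+100\sigma^2\rho.$$
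It follows that $S(\rho_0)\le3\varepsilon/\rho_0^2+50\sigma^2\le0.08$.

**The slope stays small.** Use (12) at $2\rho$ together with (11). For $\rho\le1/8$ this gives
$$S(2\rho)\le\frac{1+2\rho}{1-2\rho}\Big(S(\rho)+\frac{3\varepsilon}\rho\Big).$$
The product of the leading factors over $2\rho=\frac14,\frac18,\dots$ is less than $3$. Hence
$$S(1/4)\le3\big(S(\rho_0)+6\varepsilon/\rho_0\big)\le1/2.$$

**A real change is missed.** Let the first group have probability $a$ before the current block and $3a/2$ during it. Give the other two groups amplitudes $1/4$ and $-1/4$ on the earlier blocks, and probability $3a/4$ on the current one. Their items are $\frac14$-items conditioned on a negative current sign. By the SD property, an item of the first group satisfies
$$\mathbb Ef/a-1\le-2\mu_{1/4}^-\le1/4.$$
So there is a block on which the mean estimate of such an item is at most $5a/4$.

Finally, take the source that is uniform until this block, and gives the three groups probabilities $3a/2$, $3a/4$ and $3a/4$ from then on. It is a valid comparator. By non-interference, the items of the first group still have mean estimate at most $5a/4$ on the block.

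The expected regret against this source is nonnegative at every step. By (3) and Jensen's inequality, the block contributes at least
$$\frac n3\Big(\sqrt{3/2}-\sqrt{5/4}\Big)^2.$$
Thus $\varepsilon D\gtrsim\min(D,k/\varepsilon)$, which gives $\varepsilon\gtrsim\sqrt{k/D}$. ∎
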